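\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}

\title{Limits of Joint and Two-Step Local FDR Inference\\ in High Dimensional Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The MLFDR procedure of Roy and Zhang tests $m$ mediation hypotheses by fitting a bivariate Gaussian mixture, with $d_1$ non-null components for the exposure-mediator link and $d_2$ for the mediator-outcome link. We determine how closely any procedure can follow the local FDR oracle uniformly over this model. We assume independent statistics with unit noise variance, bounded parameters, mediator-outcome components separated from the null, and a positive fraction of clear discoveries. Suppose the exposure-mediator components have root mean square effect at least $\eps$, with $\eps$ small, and the table of mixing proportions has $r$ well-conditioned non-null rows. Then the minimax sum of excess false discovery proportion and lost power has exact order $\min\{1,\eps^{-2(2d_1+1-r)}m^{-1/2}\}$. A joint likelihood fit over the parameter set attains this rate within a factor $\sqrt{\log m}$. The two-step fit, which learns the components from the margins, can be much slower. For $\eps=1$, $d_1\ge2$ and $d_2=1$, its worst-case loss is at least of order $m^{-1/(4d_1-2)}$, even when both steps are solved exactly.
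\end{abstract}

\section{Introduction}
A genome-wide mediation study asks which of $m$ candidate markers transmit the effect of an exposure to an outcome. Marker $i$ has an exposure-mediator coefficient $\alpha_i$ and a mediator-outcome coefficient $\beta_i$, and its null hypothesis is $\alpha_i\beta_i=0$. If the distribution of the coefficients were known, one would rank the markers by their local false discovery rate (local FDR) and apply the step-up rule of Sun and Cai (2007). Heller and Yekutieli (2014) developed this approach for composite nulls.

Roy and Zhang (2024) estimate the local FDR from a Gaussian mixture whose components lie on a $(d_1+1)\times(d_2+1)$ grid. For a fixed prior with $d_1=d_2=1$, they prove that their procedure, MLFDR, controls the FDR asymptotically. For larger grids they propose a two-step algorithm. It estimates the components from the two margins, freezes them, and then fits the table of mixing proportions. Their comparison of the two algorithms, made at $d_1=d_2=1$, finds a small loss of power.

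Two questions remain. The first is how many markers are needed when one link is weak. This case is relevant: in their basic simulation design, the root mean square of a non-null $\alpha_i$ is about $0.3$ to $0.6$ standard errors. The second is what the two-step algorithm costs on the larger grids for which it is intended. We work with independent statistics of unit noise variance, under Assumptions (A1)--(A3) of Section 3. The loss is the excess false discovery proportion plus the power lost against the oracle. We prove the following.

\begin{enumerate}
\item For small link strength $\eps$, the minimax loss over all procedures has order $\min\{1,\eps^{-2(2d_1+1-r)}m^{-1/2}\}$, where $r$ is a quantitative rank of the mixing table. Each additional unit of rank reduces the required number of markers by a factor $\eps^4$.
\item A joint moment estimator attains this rate. Every joint approximate maximum likelihood estimator in the parameter set attains it within a factor $\sqrt{\log m}$. The non-null components need not be separated from one another.
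\item Take $\eps=1$ and $d_2=1$. The two-step likelihood fit has loss $O(\sqrt{\log m/m})$ when $d_1=1$. For every $d_1\ge2$, its worst-case loss is at least of order $m^{-1/(4d_1-2)}$. This is $m^{-1/6}$ for two components and $m^{-1/30}$ for eight.
\item If $r\ge2$, there is a polynomial range of weak links in which the joint fit estimates the local FDR uniformly consistently and no two-step fit does, whatever its first step.
\end{enumerate}

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 proves them.

Among recent work on composite nulls, Deng, He and Zhang (2023) obtain finite-sample FDR control. Liu and Lin (2026) prove minimax properties of error estimators for maximum $p$-value regions. Nie and Wu (2023) find the limiting FDR trade-off for a known two-group model. These papers do not address the rate at which the oracle of the grid mixture can be learned. The closest rate results are those of Gadat et al.\ (2020) and Do et al.\ (2023), for a known null with one unknown component. Our exponent $4$ at $d_1=r=1$ already appears in Theorem 3.6 of Do et al., for the mixing proportion. We obtain the exponent for all $d_1$ and $r$, and for the testing problem itself. Slow estimation of nearby components is studied by Heinrich and Kahn (2018) and Wu and Yang (2020), and for unequal variances in the preprints arXiv:2612.46005 and arXiv:2612.49006. Our results show that this slowness can reach the discoveries of the two-step fit while sparing those of the joint fit. The contrast is with regular models, where two-stage estimation changes only the asymptotic variance (Joe, 2005). We use the zero-counting bound of Kalai, Moitra and Valiant (2010) and the standard device of matching moments by divided differences. The use of rank to eliminate components is familiar from joint sparse recovery (Davies and Eldar, 2012).

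\section{Methods}
\subsection{The Mixture Model}
Let $Z_i=(a_i,b_i)$ be the standardized estimates of $(\alpha_i,\beta_i)$. We take $Z_1,\dots,Z_m$ to be independent with density
\[
f_G(x,y)=\sum_{u=0}^{d_1}\sum_{v=0}^{d_2}\pi_{uv}\,p_u(x)g_v(y).
\]
Here $p_0=g_0=\phi$ is the standard normal density. For $u,v\ge1$, $p_u$ and $g_v$ are the densities of $N(\mu_u,1+\kappa_u)$ and $N(\theta_v,1+\psi_v)$, with $\kappa_u,\psi_v\ge0$. This is the composite alternative model of Roy and Zhang with unit sampling variances. For $0<\eps\le1\le K$, let $\Theta(\eps)$ be the set of parameters $G$ with an arbitrary probability table $\pi$ and
\begin{equation}\label{par}
\eps^2\le\mu_u^2+\kappa_u\le K,\qquad 1/K\le\theta_v^2+\psi_v\le K\qquad(u,v\ge1).
\end{equation}
A marker is null if its cell has $u=0$ or $v=0$. Let $f_G^0$ be the sum over null cells, and put $f_G^1=f_G-f_G^0$. The local FDR is $\ell_G=f_G^0/f_G$. We drop the subscript for the true parameter, use hats for an estimate, and write $\ell_i=\ell(Z_i)$.

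\subsection{The Step-Up Procedure and Its Loss}
Fix a level $q\in(0,1)$. The step-up procedure sorts the values $\hat\ell_i$ and rejects the longest initial segment whose average is at most $q$. The oracle does the same with the $\ell_i$. For any procedure, let FDP be its false discovery proportion and $S$ its number of true discoveries. Let $S^*$ be the oracle's number. Define
\[
\cL_G=\E_G\Big[(\mathrm{FDP}-q)_++\frac{(S^*-S)_+}{m}\Big],\qquad
D=\frac1m\sum_{i=1}^m|\hat\ell_i-\ell_i|.
\]
In particular, the FDR is at most $q+\cL_G$. The error $D$ is the quantity that Roy and Zhang show to vanish for a fixed prior.

\subsection{Joint and Two-Step Estimators}
All estimators take values in $\Theta(\eps)$. They therefore use $d_1,d_2,\eps$ and $K$, but they do not use the rank $r$.

The \emph{moment estimator} minimizes the largest discrepancy between the empirical and model expectations of $x^jy^k$, over $j\le4d_1$ and $k\le4d_2$. An \emph{approximate maximum likelihood estimator} (AMLE) is any estimator whose likelihood is at least that of the truth. Roy and Zhang assume this property of their EM algorithm.

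A \emph{two-step estimator} first chooses components satisfying \eqref{par} as a function of the unordered samples $\{a_i\}$ and $\{b_i\}$. It then maximizes the joint likelihood over $\pi$, which is a concave problem. We call it a \emph{two-step AMLE} if the components of each coordinate come from an AMLE of that margin, computed from that coordinate alone. Exact marginal maximum likelihood is an example.

\section{Theoretical Properties}
Let $1\le r\le\min(d_1,d_2+1)$ and $h_u=\sum_v\pi_{uv}g_v$. The class $\cG_r(\eps)$ consists of the parameters satisfying the following conditions.

\medskip\noindent\textbf{(A1) Signal strength.} $G\in\Theta(\eps)$.

\medskip\noindent\textbf{(A2) Rank.} There are $u_1,\dots,u_r\ge1$ such that $\|\sum_j\lambda_jh_{u_j}\|_1\ge\max_j|\lambda_j|/K$ for all $\lambda\in\mathbb R^r$.

\medskip\noindent\textbf{(A3) Clear discoveries.} $\mathbb P_G\{\ell(Z_1)\le q/2\}\ge1/K$.

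\medskip
If the $g_v$ are distinct, (A2) holds for some $K$ exactly when the non-null rows of $\pi$ have rank at least $r$. For $r=1$ it only asks that some non-null row have mass at least $1/K$. Assumption (A3) is a uniform version of the critical point condition of Roy and Zhang. Put
\[
\rho=2(2d_1+1-r),\qquad \delta_m=\sqrt{(\log m)/m}.
\]
Unless stated otherwise, positive constants $c,C$ depend only on $(d_1,d_2,q,K)$. The constants $K_0,\eps_0,m_0$ depend only on $(d_1,d_2,q)$.

\begin{theorem}\label{t1}
Let $0<\eps\le1$, $m\ge2$ and $G\in\cG_r(\eps)$. The step-up procedure based on the moment estimator satisfies
\[
\cL_G+\E_GD\le C\min\{1,\eps^{-\rho}m^{-1/2}\}.
\]
For every joint AMLE, the same bound holds with $\delta_m$ in place of $m^{-1/2}$.
\end{theorem}

\begin{theorem}\label{t2}
Let $K\ge K_0$, $0<\eps\le\eps_0$ and $m\ge m_0$. Every multiple testing procedure, randomized or not, satisfies
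\[
\sup_{G\in\cG_r(\eps)}\cL_G\ge c\min\{1,\eps^{-\rho}m^{-1/2}\}.
\]
\end{theorem}

In this range, the oracle can therefore be matched uniformly if and only if $m\eps^{4(2d_1+1-r)}\to\infty$. The next theorem involves no weak link.

\begin{theorem}\label{t3}
Let $\eps=1$ and $d_2=1$, and use the step-up procedure with any two-step AMLE.
\begin{enumerate}
\item[(a)] If $d_1=1$, then $\sup_{G\in\cG_1(1)}\cL_G\le C\delta_m$ for $m\ge2$.
\item[(b)] If $d_1\ge2$ and $K\ge K_0$, then
\[
\liminf_{m\to\infty}\ m^{1/(4d_1-2)}\sup_{G\in\cG_1(1)}\cL_G>0.
\]
\end{enumerate}
\end{theorem}

On the class in part (b), the joint AMLE has loss $O(\delta_m)$. The example uses two indistinguishable margins. Any accurate marginal fit must miss either the narrowest component of the first or the widest component of the second, and we place the mediators in that component.

\begin{theorem}\label{t4}
Let $K\ge K_0$, and let $\eps=\eps_m$ satisfy $m\eps^{8d_1}\to0$ and $m\eps^{4d_1}/\log m\to\infty$. Every two-step estimator satisfies
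\[
\liminf_{m\to\infty}\ \sup_{G\in\cG_r(\eps)}\E_GD>0.
\]
\end{theorem}

If $r\ge2$ and $\eps^{-4(2d_1+1-r)}\log m\ll m\ll\eps^{-8d_1}$, Theorem \ref{t4} applies while the joint AMLE has $\E_GD\to0$ uniformly.

These lower bounds concern the worst case, so they do not contradict guarantees for a fixed prior. Theorem \ref{t4} is about $D$ and not $\cL_G$. We do not prove matching upper bounds for the two-step fit in Theorems \ref{t3}(b) and \ref{t4}.

\section{Supplementary Materials}
We write $P$ and $P_m$ for the true and empirical laws of the $Z_i$, and $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$.

\subsection{Properties of the Step-Up Procedure}
For a rejection set $\cR$, put $U(\cR)=\sum_{i\in\cR}(\ell_i-q)$ and $T(\cR)=\sum_{i\in\cR}(1-\ell_i)$. Let $\cR^*$ be the oracle's set, and $T^*=T(\cR^*)$.

\begin{lemma}\label{step}
(a) Under (A3), the step-up procedure satisfies $\cL_G\le C(\E D+m^{-1/2})$.

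(b) Every procedure satisfies $m\cL_G\ge\E[U(\cR)_++(T^*-T(\cR))_+]$. If some $i\notin\cR^*$ has $\ell_i\le1-c$, then every set $\cR$ satisfies
\begin{equation}\label{lagr}
U(\cR)\ge-1-c^{-1}(T^*-T(\cR))_+.
\end{equation}
\end{lemma}
\begin{proof}
Given the data, the null indicators are independent Bernoulli$(\ell_i)$ variables. Thus $U(\cR)$ and $T(\cR)$ are the conditional means of $|\cR|(\mathrm{FDP}-q)$ and $S$, and the conditional variances are at most $m$.

(a) Let $\mathcal B=\{i:\ell_i\le q/2\}\subset\cR^*$. With probability at least $1-C/m$ we have $|\mathcal B|\ge m/(2K)$. Since the loss is bounded, we may also assume $t=4KD/q\le1$. The weights $w=(1-t)1_{\cR^*}+t1_{\mathcal B}$ satisfy
\[
\sum_iw_i(\hat\ell_i-q)\le mD-tq|\mathcal B|/2\le0.
\]
So the $\lfloor\sum w_i\rfloor$ smallest values $\hat\ell_i$ have average at most $q$, and they belong to the step-up set $\hat\cR$. Hence $|\hat\cR|\ge m/(2K)$ and $\sum_{\hat\cR}(1-\hat\ell_i)\ge\sum w_i(1-\hat\ell_i)-1$. It follows that $T(\hat\cR)\ge T^*-tm-2mD-1$. Also $U(\hat\cR)\le mD$. The variance bound completes the proof.

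(b) The first claim is Jensen's inequality. Let $\lambda\le1-c$ be the smallest $\ell_i$ outside $\cR^*$. Then $U(\cR^*)\le0<U(\cR^*)+\lambda-q$, so $\lambda>q$ and $U(\cR^*)\ge-1$. The set $\cR^*$ maximizes
\begin{equation}\label{np}
(1-q)\sum_{i\in\cR}(\lambda-\ell_i)=(\lambda-q)T(\cR)-(1-\lambda)U(\cR).
\end{equation}
Rearranging gives \eqref{lagr}.
\end{proof}

\subsection{Identifiability of the Null Density}
Kalai, Moitra and Valiant (2010) prove that a nonzero real combination of $N$ Gaussian densities with distinct variances has at most $2N-2$ zeros. A strict alternation of signs survives small perturbations of the variances. So every combination of $N$ Gaussian densities has at most $2N-2$ sign changes.

\begin{lemma}\label{mom}
Let $F$ be a real combination of at most $N$ Gaussian densities. There is an interval $I\subset[-1,1]$ of length $1/(3N)$ such that
\[
\|F\|_{L^1(I)}\le C_N\max_{j\le2N-2}\Big|\int x^jF\Big|,
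\]
where $C_N$ depends only on $N$.
\end{lemma}
\begin{proof}
Let $x_s$ be the sign changes of $F$. Choose the sign of $Q(x)=\pm\prod_s(x-x_s)/(1+|x_s|)$ so that $QF\ge0$. The coefficients of $Q$ are bounded. There is an interval $I\subset[-1,1]$ of the stated length at distance at least $1/(3N)$ from every $x_s$, and on it $|Q|\ge c_N$. Thus $c_N\|F\|_{L^1(I)}\le\int QF$.
\end{proof}

We next use an operator that removes Gaussian terms without dividing by their distances from one another. Suppose $\varphi_u'=l_u\varphi_u$ for $1\le u\le N$, with each $l_u$ affine. Then
\begin{equation}\label{op}
(\partial-l_N)^{2^{N-1}}\cdots(\partial-l_2)^2(\partial-l_1)
\end{equation}
annihilates every $\varphi_u$. Indeed, $(\partial-l_u)(Q\varphi_v)=\{Q'+(l_v-l_u)Q\}\varphi_v$. The first $u-1$ blocks multiply $\varphi_u$ by a polynomial of degree at most $2^{u-1}-1$. Block $u$ differentiates that polynomial $2^{u-1}$ times.

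\begin{lemma}\label{env}
Let $F$ be a real combination of at most $N$ Gaussian densities with means in $[-K,K]$ and variances in $[1,1+K]$. For every interval $I\subset[-1,1]$ of length at least $1/(3N)$,
\[
|F(x)|\le Ce^{-cx^2}\|F\|_{L^1(I)}\qquad(x\in\mathbb R),
\]
where the constants depend only on $N$ and $K$.
\end{lemma}
\begin{proof}
Apply the $n=2^N-1$ factors of \eqref{op} one at a time. This gives $F_0=F,F_1,\dots,F_n=0$ with $F_{j-1}'=l_{(j)}F_{j-1}+F_j$. For $x\ge0$, each coefficient satisfies $l_{(j)}(x)\le K-x/(1+K)$. Variation of constants, starting from $j=n$, and the symmetric argument for $x\le0$ give
\[
|F(x)|\le C(1+|x|)^ne^{K|x|-x^2/(2+2K)}\max_j|F_j(0)|.
\]
Now consider all such triangular systems, all admissible $I$, and all initial vectors of norm one. They form a compact set on which $\|F_0\|_{L^1(I)}$ is continuous. This norm is positive. If $F_0$ vanished on $I$, every $F_j$ would vanish there, and hence at $0$. Therefore $\max_j|F_j(0)|\le C\|F\|_{L^1(I)}$.
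\end{proof}

\begin{lemma}\label{coef}
Let $F=c_0\phi+\sum_{u=1}^nc_up_u$, where the $c_u$ are real and $\eps^2\le\mu_u^2+\kappa_u\le K$. Then $|c_0|\le C\eps^{-2n}\|F\|_1$, with $C$ depending only on $n$ and $K$.
\end{lemma}
\begin{proof}
Write $F=\nu*\phi$ with $\nu=c_0\delta_0+\sum c_uN(\mu_u,\kappa_u)$. Let $\tilde F=\tilde\nu*\phi$, where $\tilde\nu$ is the image of $\nu$ under $x\mapsto x/\eps$. By Lemma \ref{env}, the moments of $F$ up to order $2n$ are at most $C\|F\|_1$ in absolute value. The same then holds for $\nu$. Lemma \ref{mom} needs no bound on the parameters, so it gives an interval $I$ with
\[
\|\tilde F\|_{L^1(I)}\le C\eps^{-2n}\|F\|_1.
\]

We have $\tilde F/\phi=c_0+\sum c_u\varphi_u$, where $\varphi_u'=l_u\varphi_u$ and
\[
l_u(x)=\frac{\tilde\mu_u+\tilde\kappa_ux}{1+\tilde\kappa_u},\qquad\tilde\mu_u^2+\tilde\kappa_u\ge1.
\]
The sum $|l_u|$ of the absolute coefficients is at least $\max(1,\tilde\kappa_u)/(1+\tilde\kappa_u)\ge1/2$. Divide each factor of \eqref{op} by the corresponding $|l_u|$, and call the resulting operator $\mathsf A$. Its factors belong to the compact family $\{s\partial-l:0\le s\le2,\ |l|=1\}$. Each member of this family is injective on polynomials, by comparison of degrees.

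Consequently $Q=\mathsf A1$ is a polynomial of bounded degree whose coefficient norm lies in $[c,C]$. Moreover, $\mathsf A(\tilde F/\phi)=c_0Q$. Let $\chi\ge0$ be a fixed smooth bump translated into $I$. Integration by parts gives
\[
c|c_0|\le\Big|\int\chi Q\,\mathsf A(\tilde F/\phi)\Big|
=\Big|\int(\tilde F/\phi)\,\mathsf A^*(\chi Q)\Big|\le C\|\tilde F\|_{L^1(I)}.\qedhere
\]
\end{proof}

\begin{proposition}\label{mod}
Let $G,G'\in\Theta(\eps)$, and let $G$ satisfy (A2). Then
\[
\int|\ell_G-\ell_{G'}|f_G\le C\eps^{-\rho}\|f_G-f_{G'}\|_1.
\]
If $G$ and $G'$ have the same components, the bound holds without (A2) and with $2d_1$ in place of $\rho$.
\end{proposition}
\begin{proof}
By (A2) and the Hahn--Banach theorem, there are functions $|\chi_j|\le K$ with $\int\chi_jh_{u_k}=1\{j=k\}$. Any function $|\chi|\le1$ can be written as
\[
\chi=\chi_0+\sum_{j=1}^r\Big(\int\chi h_{u_j}\Big)\chi_j,
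\]
where $\chi_0$ is bounded and annihilates every $h_{u_k}$. Thus each of $\chi_0,\dots,\chi_r$ annihilates at least $r-1$ non-null rows of $G$.

The function $x\mapsto\int\chi_j(y)(f_G-f_{G'})(x,y)\,dy$ therefore consists of $\phi(x)\int\chi_j(h_0-h_0')$ and at most $2d_1-r+1$ non-null terms. Apply Lemma \ref{coef} and take the supremum over $\chi$ to get
\[
\|h_0-h_0'\|_1\le C\eps^{-\rho}\|f_G-f_{G'}\|_1.
\]
With common components there are only $d_1$ non-null terms, and we use $\chi$ directly.

In the other coordinate, Lemma \ref{coef} with $\eps^2=1/K$ gives
\[
\Big\|\sum_u(\pi_{u0}p_u-\pi'_{u0}p'_u)\Big\|_1\le C\|f_G-f_{G'}\|_1,\qquad|\pi_{00}-\pi_{00}'|\le C\|h_0-h_0'\|_1.
\]
These three bounds control $\|f_G^0-f_{G'}^0\|_1$, because
\[
f^0_G=\phi\otimes h_0+\sum_u\pi_{u0}\,p_u\otimes\phi-\pi_{00}\,\phi\otimes\phi.
\]
Finally, $(\ell_G-\ell_{G'})f_G=f_G^0-f_{G'}^0+\ell_{G'}(f_{G'}-f_G)$.
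\end{proof}

\subsection{The Minimax Rate}
Call a class of functions \emph{regular} if it is uniformly bounded, is indexed by a bounded Euclidean parameter, and is Lipschitz in that parameter with constant $e^{C(1+|z|^2)}$ at the point $z$. Since $f_G(z)\ge e^{-C(1+|z|^2)}$, the posterior probabilities of sets of cells form a regular class. So do the ratios $(f_G-f_{G'})/(f_G+f_{G'})$. Regularity is preserved by Lipschitz operations and by multiplication by a fixed indicator. The next lemma is standard; part (b) follows the method of Wong and Shen (1995).

\begin{lemma}\label{emp}
(a) For a regular class, $\E\sup_w|(P_m-P)w|\le Cm^{-1/2}$. With probability at least $1-C/m$, all its members satisfy $|(P_m-P)w|\le C(\delta_m\|w\|_{L^2(P)}+\delta_m^2)$.

(b) With probability at least $1-C/m$, every AMLE of the joint density or of a margin has $L^1$ error at most $C\delta_m$.
\end{lemma}
\begin{proof}
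(a) Truncate to $|z|^2\le C\log(2/s)$ and discretize the parameter. This shows that the $L^2(P)$ bracketing number $N(s)$ is at most $(2/s)^C$. The bracketing inequality bounds the expected supremum by $Cm^{-1/2}\int_0^1\sqrt{1+\log N(s)}\,ds$ (van der Vaart, 1998, Corollary 19.35). For the second claim, choose a ball $|z|^2\le C\log m$ whose complement has mass at most $m^{-2}$. On it the class has a uniform $m^{-1}$-net of size $m^C$. Apply Bernstein's inequality and a union bound.

(b) The densities are Lipschitz in their parameters with an integrable envelope. They are thus covered by $m^C$ brackets of $L^1$ width $m^{-2}$. Suppose a bracket with upper function $\bar f$ contains a density at distance at least $s$ from $f$. Then
\[
\mathbb P\Big\{\prod_i\frac{\bar f(Z_i)}{f(Z_i)}\ge1\Big\}\le\Big(\int\sqrt{\bar ff}\Big)^m\le(1-s^2/8+1/m)^m.
\]
Take $s=C\delta_m$ and sum over the brackets.
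\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
In each coordinate, $\hat f-f$ is a combination of at most $2d_1+1$ or $2d_2+1$ Gaussians. Applying Lemmas \ref{mom} and \ref{env} first in $x$ and then in $y$ gives
\[
\|\hat f-f\|_1\le C\max_{j\le4d_1,\ k\le4d_2}\Big|\int x^jy^k(\hat f-f)\Big|.
\]
For the moment estimator, the maximum is at most twice the largest sampling error of these moments. So $\E\|\hat f-f\|_1\le Cm^{-1/2}$. For an AMLE, Lemma \ref{emp}(b) gives the bound $C\delta_m$. Proposition \ref{mod} and Lemma \ref{emp}(a) yield
\[
\E D\le C\eps^{-\rho}\,\E\|\hat f-f\|_1+Cm^{-1/2}.
\]
Now apply Lemma \ref{step}(a), and note that $\cL_G+\E D\le3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Write $d=d_1$ and assume $(d+1)\eps^2\le1/4$. The constants in this proof do not depend on $K$.

\medskip\noindent\textbf{Step 1: Two priors.}
For $0<t\le1/2$, take the nodes $k_0=0$, $k_{2u-1}=u$ and $k_{2u}=u+t$, where $1\le u\le d$. The divided-difference coefficients $c_j=1/\prod_{i\ne j}(k_j-k_i)$ have signs $(-1)^j$ and sum to zero. Put $W=\sum_{j\text{ odd}}|c_j|\asymp1/t$ and $\omega_j=|c_j|/W$. The odd weights and the even weights each sum to one. We have $\omega_0\asymp t$, and $\omega_j\asymp1$ for $j\ge1$. By the mean value theorem for divided differences,
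\begin{equation}\label{dd}
\Big|\sum_j(-1)^j\omega_j\varphi(k_j)\Big|\le Ct\sup_{[0,d+1]}|\varphi^{(2d)}|.
\end{equation}

Let $B_v(k)=b(1+k^{\min(v,r-1)})$ for $1\le v\le d_2$, and let $B_0=1-\sum_{v\ge1}B_v$. Choose $b>0$ so that $B_0\ge(1+q)/2$ on $[0,d+1]$. These polynomials span all polynomials of degree at most $r-1$.

Let $g_v$ be the $N(v,1)$ density. Give the component $N(0,1+\eps^2k_j)\otimes g_v$ the weight $\omega_jB_v(k_j)$. The odd $j$ define $G$, and the even $j$ define $G'$. Only $G'$ has mass in the null row. Primes below refer to $G'$.

Both priors satisfy (A1) for large $K$. The matrix $(B_v(k_j))$ on any $r$ nonzero nodes of one parity has rank $r$ for all $t\in[0,1/2]$. Compactness and linear independence of the $g_v$ then give (A2). Both local FDRs are at most $C(t+g_0(y)/g_1(y))$. This gives (A3) when $t\le t_0$, for a small constant $t_0$.

\medskip\noindent\textbf{Step 2: Close densities and different local FDRs.}
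Apply \eqref{dd} to $B_v(k)$ times the $N(0,1+\eps^2k)$ density at $x$. At least $2d-r+1$ derivatives fall on the Gaussian, and each contributes a factor $\eps^2$. The left side of \eqref{dd} is therefore at most $Ct\eps^\rho J(x)\phi(x)$, where $J(x)=(1+x^2)^{2d}e^{x^2/10}$. Also,
\[
c\,\phi(x)\sum_vg_v(y)\le f(x,y)\le Ce^{x^2/10}\phi(x)\sum_vg_v(y).
\]
Hence
\begin{equation}\label{chi}
|f'-f|\le Ct\eps^\rho Jf,\qquad\chi^2(f'\|f)\le Ct^2\eps^{2\rho}.
\end{equation}
The same estimate, summed over $v\ge1$, gives
\[
f^1-f'^1\ge\omega_0\,\phi\otimes\sum_{v\ge1}B_v(0)g_v-Ct\eps^\rho Jf.
\]
Use the identity $(\ell'-\ell)f=f^1-f'^1+(1-\ell')(f'-f)$. With $\zeta(x,y)=e^{-x^2/10}g_1(y)/\sum_vg_v(y)$, we obtain
\begin{equation}\label{gap}
\ell'-\ell\ge t(c\zeta-C\eps^\rho J),\qquad1-\ell\ge c\zeta.
\end{equation}
Take $t=\min\{t_0,c\eps^{-\rho}m^{-1/2}\}$ with $c$ small. By \eqref{chi}, the two sample laws are then within $1/4$ in total variation.

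\medskip\noindent\textbf{Step 3: No rejection set suits both priors.}
Fix a sufficiently small $c_1\le(1-q)/4$. For $m\ge m_0$, Chebyshev's inequality shows that the following hold together with $G$-probability at least $3/4$:
\begin{itemize}
\item $T^*\ge2c_1m$ and $\sum_iJ(a_i)\le Cm$;
\item $\sum_i(\ell_i-q)\ge(1-q)m/4$;
\item all but $c_1m/2$ observations lie in a fixed compact set.
\end{itemize}
The oracle then leaves at least $(1-q)m/4$ markers unrejected. One of them lies in the compact set, so \eqref{lagr} applies by \eqref{gap}.

If $|\cR|<c_1m$, then $T^*-T(\cR)\ge c_1m$. Otherwise \eqref{gap} gives $U'(\cR)-U(\cR)\ge ctm$, provided $\eps\le\eps_0$. Use \eqref{lagr} and $tm\ge c\sqrt m$. In both cases, for $m\ge m_0$,
\[
U'(\cR)_++(T^*-T(\cR))_+\ge ctm.
\]
The minimum of the two sample laws gives our event mass at least $1/2$. Lemma \ref{step}(b) now gives $\cL_G+\cL_{G'}\ge ct$.
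\end{proof}

\subsection{Comparison: Joint vs.\ Two-Step Estimation}
For a given list of components, let $\mathcal F$ be the convex set of densities obtained by varying $\pi$. Let $\hat f$ maximize the likelihood over $\mathcal F$. The next lemma adapts the bounded-ratio argument for convex models (van de Geer, 2000). It does not require $f\in\mathcal F$.

\begin{lemma}\label{stab}
With probability at least $1-C/m$, the following hold for all lists of components satisfying \eqref{par}.

(a) For every $\tilde f\in\mathcal F$, $\|\hat f-\tilde f\|_1\le12H(f,\tilde f)+C\delta_m$.

(b) Let $\hat f'\in\mathcal F$ be the maximizer for a sample from $f'=f_{G'}$, with $G'\in\Theta(\eps)$, coupled arbitrarily with the first sample. Then $\|\hat f-\hat f'\|_1\le C(H(f,f')+\delta_m)$.
\end{lemma}
\begin{proof}
In case (a), set $f'=\hat f'=\tilde f$ and let $P_m'=P'$ have density $\tilde f$. In both cases, first-order optimality gives $P_m(\hat f'/\hat f)\le1$ and $P_m'(\hat f/\hat f')\le1$. Put $w=(\hat f'-\hat f)/(\hat f'+\hat f)$. Since $(1+w)/(1-w)\ge1+2w+w^2$ on $(-1,1)$,
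\[
P_m(2w+w^2)\le0,\qquad P_m'(-2w+w^2)\le0.
\]
Let $\sigma^2=(P+P')w^2$. Add the inequalities, and use Lemma \ref{emp}(a) and Cauchy--Schwarz:
\[
\sigma^2\le2\sqrt2\,H(f,f')\,\sigma+C(\delta_m\sigma+\delta_m^2).
\]
Thus $\sigma\le3H(f,f')+C\delta_m$. In case (a), $\|\hat f-\tilde f\|_1=2\int(\tilde f-\hat f)_+\le4P'w_+\le4\sigma$. In case (b), $f\ge c$ and $|\hat f-\hat f'|\le|w|$ on $[-1,1]^2$. Lemma \ref{env}, applied in both coordinates, gives $\|\hat f-\hat f'\|_1\le C\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We use the following fact in both parts. By Lemmas \ref{emp}(b) and \ref{coef}, with probability at least $1-C/m$, each marginal null weight is estimated within $C\delta_m$. The non-null part of each margin is then estimated within $C\delta_m$ in $L^1$. By Lemma \ref{env}, so is each of its moments of fixed order.

(a) Assumption (A3) gives $\pi_{11}\ge1/(2K)$. The mean and variance of each non-null component therefore have error at most $C\delta_m$. The true table with the fitted components is within $C\delta_m$ of $f$ in Hellinger distance. Lemma \ref{stab}(a) gives $\|\hat f-f\|_1\le C\delta_m$, and we conclude as in Theorem \ref{t1}.

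(b) Write $d=d_1$. We choose large constants $R$, $\theta$ and $K$, in that order. The symbols $O$ and $o$ refer to $m\to\infty$ with these constants fixed. Statements about the fit hold with probability tending to one. In Steps 1--3, $c$, $C$ and $\asymp$ depend only on $d$.

\medskip\noindent\textbf{Step 1: The example.}
Take the nodes $k_j=R^j$, $1\le j\le2d$. Normalize their absolute divided-difference coefficients as before. The resulting weights satisfy $\omega_j\asymp R^{-(j-1)(j-2)/2}$. The odd and even nodes carry probability laws $\nu_{\rm o}$ and $\nu_{\rm e}$ with the same moments up to order $2d-2$. The largest terms $\omega_jk_j^n$ occur at $j=n+1$ and $j=n+2$. So the common $n$th moment is of order
\[
M_n=R^{n(n+3)/2},\qquad\text{where }M_{n+1}/M_n=R^{n+2}.
\]

Fix $0<\pi_*<\min(\omega_1,\omega_{2d},1-q)$. Let the first link be null with probability $q/2$. Independently, let the second be non-null with probability $\pi_*$, with $g_1$ the $N(\theta,1)$ density and $\theta\ge1$. When the first link is non-null, let $a_i\sim N(1,1+\eta k)$. We consider two models.
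\begin{itemize}
\item In $G_{\rm o}$, $k$ has law $\nu_{\rm o}$, and $k=k_1$ whenever both links are non-null.
\item In $G_{\rm e}$, $k$ has law $\nu_{\rm e}$, and $k=k_{2d}$ whenever both links are non-null.
\end{itemize}
The choice of $\pi_*$ makes both tables possible. As in \eqref{chi}, the two $a$-margins have $\chi^2$ divergence $O(\eta^{4d-2})$. Take $\eta=\eta_0m^{-1/(4d-2)}$, with $\eta_0$ so small that the laws of the $a$-samples are within $1/2$ in total variation. Then
\[
\delta_m=O(\eta^{2d-1}\sqrt{\log m})=o(\eta^2).
\]

\medskip\noindent\textbf{Step 2: The first step misses an extreme component.}
Let $(1-q/2)w_u$ be the marginal weights from the first step. Put
\[
\tau_u=(\hat\mu_u-1)/\sqrt\eta,\qquad s_u=\tau_u^2+\hat\kappa_u/\eta.
\]
By the opening fact, the $j$th moment of $\sum_uw_uN(\tau_u,\hat\kappa_u/\eta)$ is within $O(\delta_m\eta^{-j/2})$ of that of $\int N(0,k)\,d\nu(k)$, where $\nu$ is the true law of $k$. The $2n$th moment of component $u$ lies between $s_u^n$ and $Cs_u^n$. Hence
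\begin{equation}\label{hier}
\sum_uw_us_u^n\asymp M_n\quad(0\le n\le2d-2),\qquad\sum_uw_us_u^{2d-1}=O(\sqrt{\log m}).
\end{equation}
Let $u(n)$ index the largest term of the $n$th sum. Comparison with the neighboring sums gives
\begin{equation}\label{scale}
s_{u(n)}\ge cR^{n+1}\quad(1\le n\le2d-2),\qquad s_{u(n)}\le CR^{n+2}\quad(0\le n\le2d-3).
\end{equation}
For large $R$, the indices $u(0),u(2),\dots,u(2d-2)$ are therefore distinct. They exhaust the components, and we relabel them $1,\dots,d$. Then $s_1\le CR^2$, $s_2\ge1$ and $s_{u+1}\ge cRs_u$. By \eqref{hier}, all $s_u$ and $1/w_u$ are bounded by powers of $\log m$.

The $d-1$ indices $u(1),u(3),\dots,u(2d-3)$ are also distinct, so one of them is $1$ or $d$. For large $R$, \eqref{scale} then gives
\[
s_1\ge cR^2\ge k_1+1\qquad\text{or}\qquad s_d\le CR^{2d-1}\le k_{2d}-1.
\]
Both events depend only on the $a$-sample. So the probability of the first under $G_{\rm o}$ and that of the second under $G_{\rm e}$ sum to at least $1/2-o(1)$. For each large $m$, choose a model in which the relevant event has probability at least $1/5$. On that event, the mediators' value of $k$ is at distance at least $1$ from $[s_1,s_d]$. We work on this event from now on.

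\medskip\noindent\textbf{Step 3: The fitted means cannot compensate.}
The moment of order $2n+1$ of component $u$ is $\tau_uQ_{nu}$, with $s_u^n\le Q_{nu}\le Cs_u^n$. The true odd moments vanish. Thus
\[
\sum_{u=1}^dQ_{nu}w_u\tau_u=O(\delta_m\eta^{-d+1/2})\qquad(0\le n\le d-1).
\]
In the expansion of $\det(Q_{nu})$, the diagonal term is at least $\prod_us_u^{u-1}\ge1$. Every other term is at most $C/R$ times this product. The determinant is thus at least $1/2$ for large $R$.

By Cramer's rule, $|\hat\mu_u-1|$ is at most $\eta^d$ times a power of $\log m$, which is $o(\eta)$. Let $p_*$ be the $N(1,1)$ density and $\dot p=p_*''/2$. In $L^1$,
\begin{equation}\label{exp}
\hat p_u=p_*+\eta s_u\dot p+o(\eta),\qquad\hat g_1=g_1+o(\eta^2).
\end{equation}

\medskip\noindent\textbf{Step 4: The second step misestimates the proportion of mediators.}
The limiting density is $f_*=\bar p\otimes\bar g$, where
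\[
\bar p=(q/2)\phi+(1-q/2)p_*,\qquad\bar g=(1-\pi_*)g_0+\pi_*g_1.
\]
Let $A$ denote constants depending on $(d,q,R,\pi_*)$ but not on $\theta$ or $K$. Obtain $\tilde f$ from $f_*$ by replacing $p_*$ with $\hat p_1$ and $g_1$ with $\hat g_1$. Convexity of $H^2$ and the bound $s_1\le CR^2$ give $H(f,\tilde f)\le A\eta$ for large $m$. Lemma \ref{stab}(a) then gives $\|f-\hat f\|_1\le A\eta$.

Expand $f$ and $\hat f$ using \eqref{exp}. In $L^1$, we get $(f-\hat f)/\eta=\Delta+o(1)$ and $(f^1-\hat f^1)/\eta=\Delta^1+o(1)$, where
\[
\Delta=\sum_{v=0}^1(\xi_v\phi+\xi_v'p_*+z_v\dot p)\otimes g_v,\qquad\Delta^1=(\xi_1'p_*+z_1\dot p)\otimes g_1.
\]
The six functions in $\Delta$ are linearly independent, uniformly in $\theta\ge1$. So their coefficients are bounded by $A$, and
\begin{equation}\label{dom}
|\Delta|\le A(1+x^2)f_*.
\end{equation}
The coefficient $z_1$ equals $\sum_{u\ge1}\pi_{u1}k-\sum_{u\ge1}\hat\pi_{u1}s_u$, where $k$ is the mediators' value. The two sets of weights have total mass $(1-q/2)\pi_*$, up to $O(\eta)$. Step 2 therefore gives $|z_1|\ge\pi_*/2$.

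Group the cells into four blocks according to which links are null. Let $\hat w$ be the fitted posterior probability of a block. Stationarity in $\pi$ gives $P_m\hat w=\int\hat w\hat f$. By Lemma \ref{emp}(a), $\int\hat w(f-\hat f)=O(\delta_m)$. Each block of $\hat f$ converges in $L^1$ to the corresponding block of $f_*$. Using \eqref{dom} and Cauchy--Schwarz, we conclude that
\begin{equation}\label{orth}
\int\frac{(\varphi\otimes g_v)\,\Delta}{f_*}=o(1)\qquad(\varphi\in\{\phi,p_*\},\ v\in\{0,1\}).
\end{equation}

The Gram matrix of $g_0,g_1$ in $L^2(1/\bar g)$ is invertible. So $\xi_1\phi+\xi_1'p_*+z_1\dot p$ is asymptotically orthogonal to $\phi$ and $p_*$ in $L^2(1/\bar p)$. Their span has the orthogonal basis $\bar p$, $p_*-\phi$, and $\dot p$ is orthogonal to $\bar p$. It follows that
\[
\xi_1'=-\gamma z_1+o(1),\qquad\gamma=\frac{\int\dot p\,(p_*-\phi)/\bar p}{\int(p_*-\phi)^2/\bar p}.
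\]
The constant $\gamma$ depends only on $q$, and it is nonzero. To see this, let $\Lambda$ be the logistic function and $x_0=1/2-\log(2/q-1)<1$. Then $(p_*-\phi)/\bar p$ is an increasing affine function of $\Lambda(x-x_0)$. Two integrations by parts show that $\gamma$ has the sign of $\int p_*(x)\Lambda''(x-x_0)\,dx$. This integral is negative: $\Lambda''$ is odd and negative on $(0,\infty)$, and $p_*(x_0+s)>p_*(x_0-s)$ for $s>0$.

\medskip\noindent\textbf{Step 5: The error falls in the rejection region.}
Let $\ell_*$ be the local FDR of $f_*$. The identity $(\ell-\hat\ell)f=(1-\hat\ell)(f-\hat f)-(f^1-\hat f^1)$ gives, in $L^1$,
\begin{equation}\label{Gam}
(\ell-\hat\ell)f/\eta=\Gamma+o(1),\qquad\Gamma=(1-\ell_*)\Delta-\Delta^1.
\end{equation}
By \eqref{orth}, $\int\Gamma=\gamma z_1+o(1)$. By \eqref{dom}, $|\Gamma|\le A(1+x^2)\,p_*\otimes g_1$.

The function $1-\ell_*$ is a product of two logistic functions. Under $f_*$, the law of $\ell_*$ is continuous, has support $[0,1]$, and has mean above $q$. There is thus a unique $\lambda_*\in(q,1)$ such that $\cA=\{\ell_*\le\lambda_*\}$ satisfies $\int_\cA(\ell_*-q)f_*=0$. By the population form of \eqref{np}, $\cA$ has the largest non-null mass among regions with null fraction at most $q$.

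As $\theta\to\infty$, the half-plane $\{y>\theta/2\}$ has null fraction tending to $q/2$. Its mass under $p_*\otimes g_1$ tends to one, and hence so does that of $\cA$. We can therefore fix $\theta$ so that $\int_{\cA^c}|\Gamma|\le|\gamma|\pi_*/8$. For large $m$,
\begin{equation}\label{bias}
\Big|\int_\cA\Gamma\Big|\ge|\gamma|\pi_*/4.
\end{equation}
With $\theta$ fixed, both models lie in $\cG_1(1)$ for $K\ge K_0$ and large $m$.

\medskip\noindent\textbf{Step 6: From the region to the procedure.}
By Lemma \ref{emp}(a), $P_m|\hat\ell-\ell_*|\to0$ and $P_m|\ell-\ell_*|\to0$. The function $\lambda\mapsto\int_{\ell_*\le\lambda}(\ell_*-q)f_*$ changes sign strictly at $\lambda_*$. So the fitted and oracle cutoffs both tend to $\lambda_*$. In particular, \eqref{lagr} applies, and $\hat\cR$ differs from $\{i:Z_i\in\cA\}$ in $o(m)$ indices.

For each fixed $N$, Lemma \ref{emp}(a) and \eqref{Gam} give
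\[
P_m(|\ell-\hat\ell|-N\eta)_+=\eta\int(|\Gamma|-Nf_*)_++o(\eta).
\]
The integral tends to zero as $N\to\infty$, uniformly by the bound on $|\Gamma|$. The $o(m)$ exceptional indices thus contribute $o(m\eta)$ to $\sum|\ell_i-\hat\ell_i|$.

The step-up rule stops before rejecting everything, so $\sum_{\hat\cR}(\hat\ell_i-q)\in[-1,0]$. Therefore
\[
U(\hat\cR)/m=P_m\{(\ell-\hat\ell)1_\cA\}+o(\eta)=\eta\int_\cA\Gamma+o(\eta).
\]
By \eqref{bias}, $|U(\hat\cR)|\ge cm\eta$. If $U(\hat\cR)$ is negative, \eqref{lagr} gives $T^*-T(\hat\cR)\ge c'm\eta$. All this holds with probability at least $1/5-o(1)$. Lemma \ref{step}(b) gives $\cL_G\ge c''\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Use $G$ and $G'$ from the proof of Theorem \ref{t2}, with $t=t_0$. By \eqref{dd}, their $b$-margins are equal. Since $\sum_vB_v=1$, their $a$-margins have $\chi^2$ divergence at most $C\eps^{8d_1}=o(1/m)$.

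We next show that the two unordered samples are asymptotically independent. This is the second-moment calculation for a broken sample (Bai and Hsing, 2005). Let $f_a,f_b$ be the margins of either model. Let $\sigma_0=1,\sigma_1,\sigma_2,\dots$ be the singular values of the kernel $f/(f_a\otimes f_b)$ between $L^2(f_a)$ and $L^2(f_b)$. Every $p_u$ satisfies $|p_u-\phi|\le C\eps^2J\phi$, so
\[
\sum_{k\ge1}\sigma_k^2=\chi^2(f\|f_a\otimes f_b)=O(\eps^4).
\]
Permute the $b_i$ uniformly at random. The likelihood ratio of the resulting data against independence has second moment
\[
\frac1{m!}\sum_{\tau}\ \prod_{\text{cycles }\mathfrak c\text{ of }\tau}\ \sum_{k\ge0}\sigma_k^{2|\mathfrak c|}
=\sum_{n_0+n_1+\dots=m}\ \prod_k\sigma_k^{2n_k}\le\prod_{k\ge1}(1-\sigma_k^2)^{-1}\to1,
\]
where $\tau$ runs over all permutations. The equality is the cycle-index identity. Hence the samples from $G$ and $G'$ can be coupled so that the first step returns the same components with probability tending to one.

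On that event, apply Lemma \ref{stab}(b), the bound \eqref{chi}, and the last statement of Proposition \ref{mod}. Since $\rho\ge2d_1+2$, with probability tending to one,
\[
\int|\hat\ell-\hat\ell'|\hat f\le C\eps^{-2d_1}(\eps^\rho+\delta_m)\to0.
\]
All model densities are bounded below on $[-1,1]^2$, and \eqref{gap} gives $\ell'-\ell\ge c$ there. The triangle inequality on this square gives $\int|\hat\ell-\ell|f+\int|\hat\ell'-\ell'|f'\ge c$ with probability tending to one. By Lemma \ref{emp}(a), $\E_GD+\E_{G'}D\ge c-o(1)$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields} 131.

Davies, M. E. and Eldar, Y. C. (2012). Rank awareness in joint sparse recovery. \emph{IEEE Trans. Inform. Theory} 58.

Deng, L., He, K. and Zhang, X. (2023). Joint mirror procedure: controlling false discovery rate for identifying simultaneous signals. arXiv:2304.10866.

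Do, D., Nguyen, H., Nguyen, K. and Ho, N. (2023). Minimax optimal rate for parameter estimation in multivariate deviated models. arXiv:2301.11808.

Gadat, S., Kahn, J., Marteau, C. and Maugis-Rabusseau, C. (2020). Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46.

Heller, R. and Yekutieli, D. (2014). Replicability analysis for genome-wide association studies. \emph{Ann. Appl. Statist.} 8.

Joe, H. (2005). Asymptotic efficiency of the two-stage estimation method for copula-based models. \emph{J. Multivariate Anal.} 94.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. \emph{Proc. 42nd ACM Symposium on Theory of Computing}.

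Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.

\emph{Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances.} Preprint, arXiv:2612.49006.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Roy, A. and Zhang, X. (2024). Powerful large scale inference in high dimensional mediation analysis. arXiv:2402.13933.

\emph{Separation-dependent minimax rates for finite location-scale Gaussian mixtures.} Preprint, arXiv:2612.46005.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.} 102.

van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation.} Cambridge University Press.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics.} Cambridge University Press.

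Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\par\endgroup
\end{document}
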